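\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{reminder}{Reminder}

\title{An Axiomatic Characterization of $\ell_p$ Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing function selects, in every weighted network, a spanning tree that carries traffic to a destination. Lev, Tennenholtz and Zohar proposed three lists of axioms, for minimal spanning tree, shortest path and weakest link routing, each containing an axiom tailored to its algorithm. We ask which routing functions are possible when no particular algorithm is targeted.

For positive weights on a fixed set of at least four nodes, we show that a robust, scale invariant and monotone routing function ignores sunk costs (the weights of unavoidable edges) if and only if it is an $\ell_p$ routing. This means that it minimizes a weighted sum of $p$-th powers along each route or, for $p=\infty$, minimizes the largest such term and follows Prim's algorithm outside a null set of weights. We assume no continuity, no symmetry between nodes and no notion of path length. In the same model we show that the earlier axioms for minimal spanning trees do not suffice, and replace one of them to obtain a characterization outside a null set. We also characterize shortest path and weakest link routing under weaker hypotheses than before.
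\end{abstract}

\section{Introduction}

When many agents must reach a common destination, someone has to decide which links they use. A designer usually begins with a formula for the quality of a path, such as total delay or smallest bandwidth, and then looks for a protocol that optimizes it. The axiomatic approach works in the other direction. It begins with requirements on how routes react to changes in the network, and asks which formulas, if any, those requirements force.

Lev, Tennenholtz and Zohar \cite{LTZ} introduced this approach to routing. Three of their requirements are very general. \textbf{Robustness} says that a link failure affects only the nodes that were using the link. \textbf{Scale invariance} says that the unit of measurement is irrelevant. \textbf{Monotonicity} says that an avoidable link is abandoned once it is bad enough. To reach a specific algorithm they add an axiom designed for it: first hop for minimal spanning trees, path cardinal invariance for shortest paths, and path ordinal invariance for weakest links. The first and third lists also include shift invariance. This leaves open what the general requirements imply by themselves, and what lies between the three algorithms.

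We address both questions, for positive weights on a fixed set of at least four nodes. The three general axioms already force routes to minimize a recursively defined path value, for almost all weights (Theorem~\ref{thm:tri}). We then add one requirement, \textbf{sunk cost}: in a network with a single cycle, the weights of the edges off the cycle, which every tree must use, do not influence the tree. A null set of cycle weights is exempt, so that tie-breaking is unrestricted.

Our main result (Theorem~\ref{thm:main}) is that these four axioms characterize \emph{$\ell_p$ routing}. There are an exponent $p\in(0,\infty]$ and fixed positive tolls $c(u,v)$ such that every route minimizes the $\ell_p$ length of its sequence of costs $c(u,v)W(uv)$. For $p=\infty$ the tree is, outside a null set, the one grown by Prim's algorithm. All exponents and tolls occur, and neither an axiom nor the bound of four nodes can be removed. For the three classical algorithms we obtain the following.

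\begin{itemize}
\item \textbf{Minimal spanning tree.} The five axioms of \cite[Theorem 1]{LTZ}, as stated, do not force a minimal spanning tree: we give a function that satisfies them and fails on an open set of weights. With sunk cost in place of first hop, the conclusion holds outside a null set. Sunk cost is also necessary for that conclusion, so no weaker replacement exists.
\item \textbf{Shortest path.} Path cardinal invariance is needed only for triangles through the destination, rather than for all cycles.
\item \textbf{Weakest link.} For positive weights, path ordinal invariance can be omitted altogether.
\end{itemize}

After discussing earlier work, we present the model and the axioms. We then prove the two general theorems, turn to the three algorithms, and close with the tightness of the main theorem.

\section{Related Work}

The closest work is \cite{LTZ}. The model and Axioms 1--4 below come from there, as does the use of robustness to pass from a network to a tree with one extra edge. We know of no later strengthening of its characterizations.

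The algebraic theory of routing starts from a given way of evaluating paths, and asks when optimal or stable routings exist and when protocols find them. See Gouda and Schneider \cite{GS03}, Sobrinho \cite{Sob05}, and Griffin and Sobrinho \cite{GS05}. Le Roux \cite{LR} determines the total orders on label sequences for which a routing equilibrium always exists. We build our examples with a standard argument from this theory (Lemma~\ref{lem:build}). Our characterizations go the opposite way, since the path values must be recovered from the chosen trees.

Path lengths of $\ell_p$ type are well known, for instance from Pathfinder networks \cite{Sch90}. Segarra, Carlsson, M\'emoli and Ribeiro \cite{SCMR} characterize shortest path distances among maps from networks to metric spaces. There, the rule for combining lengths is supplied by the triangle inequality of the target space, whereas here it has to be derived.

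Bohnenblust \cite{Boh40} showed that associativity, homogeneity and monotonicity lead to $\ell_p$ sums, and Step 4 of our main proof ends with his argument. Reducing an associativity equation with several unknown functions to one with a single function is also a classical technique \cite{Acz66}. Our work lies in extracting such an equation, and the regularity needed to solve it, from axioms that speak only about trees.

\section{Setup}

Fix a set $V$ of $n$ nodes and a destination $d\in V$. Unless stated otherwise, $n\ge4$. A \emph{network} $G=(V,E,W)$ is a connected simple undirected graph on $V$ with weights $W:E\to(0,\infty)$. A \emph{bridge} is an edge that lies on no cycle. A \emph{triangle network} is a network whose only cycle is a triangle through $d$. Paths are simple.

\begin{definition}
A \emph{routing function} $f$ assigns to each network $G$ a spanning tree $f(G)$, viewed as a set of edges. The \emph{route} of a node is its path to $d$ in $f(G)$. A node is \emph{direct} if its route has one edge.
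\end{definition}

The next notion lets us disregard ties.

\begin{definition}
A statement holds \emph{generically} if each cycle on $V$ has a Lebesgue-null set of \emph{exceptional} weightings, such that the statement holds for every network in which no cycle is exceptionally weighted.
\end{definition}

A system of \emph{tolls} consists of numbers $c(u,v)>0$, one for each ordered pair of distinct nodes with $u\ne d$. Tolls do not depend on the network. Traversing an edge $uv$ from $u$ to $v$ is called using the \emph{arc} $(u,v)$, and has \emph{cost} $c(u,v)W(uv)$. For a path $P$ whose arcs cost $\ell_1,\dots,\ell_k$, put
\[
\|P\|_p=(\ell_1^p+\dots+\ell_k^p)^{1/p}\quad(0<p<\infty),\qquad \|P\|_\infty=\max_i\ell_i .
\]

\begin{reminder}
Prim's algorithm \cite{Prim} starts with $S=\{d\}$. While $S\ne V$, it selects a cheapest arc $(u,s)$ with $u\notin S$ and $s\in S$, and adds $u$ to $S$. When all tolls are equal, the selected edges form a minimal spanning tree (MST).
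\end{reminder}

\begin{definition}
$f$ is an \emph{$\ell_p$ routing with tolls $c$} if, in every network, each route minimizes $\|P\|_p$ among the paths from its origin to $d$. For $p=\infty$ we also require that, generically, every run of Prim's algorithm outputs $f(G)$.
\end{definition}

With equal tolls, $p=1$ gives shortest path routing and $p=\infty$ generically gives the MST. In \emph{weakest link} routing, each route maximizes the smallest weight on the path.

\section{Axioms}

The first four axioms are those of \cite{LTZ}, stated for positive weights.

\begin{axiom}[Robustness]
If $e$ is not a bridge and is not on the route of $v$ in $G$, then $v$ has the same route in $G-e$.
\end{axiom}

\begin{axiom}[Scale Invariance]
$f(V,E,\lambda W)=f(V,E,W)$ for all $\lambda>0$.
\end{axiom}

\begin{axiom}[Shift Invariance]
$f(V,E,W+s)=f(V,E,W)$ for all $s>0$.
\end{axiom}

\begin{axiom}[Monotonicity]
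If $e$ is not a bridge and the other weights are fixed, then $e\notin f(G)$ for all sufficiently large $W(e)$. \emph{Inverse monotonicity} requires this for all sufficiently small $W(e)>0$ instead.
\end{axiom}

Here we follow the verbal description of monotonicity in \cite{LTZ}. The formal version there exempts edges that are selected under all weightings, and so would admit functions that ignore the weights. Note that the axiom says nothing about moderate changes of a weight.

A bridge belongs to every spanning tree, so its weight is paid whatever the designer decides. Our new axiom asks that it play no part in the decision. It concerns only networks with one cycle.

\begin{axiom}[Sunk Cost]
Generically, in a network with exactly one cycle, changing the weights of the bridges does not change $f(G)$. The axiom holds \emph{exactly} if no weighting needs to be exceptional.
\end{axiom}

Every function that always returns an MST satisfies this axiom, however it breaks ties. So does every function that always returns a shortest path tree.

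We will also refer to two of the tailored axioms of \cite{LTZ}. Call a neighbor of $v$ \emph{available} if its route avoids $v$. \emph{First hop} says that if two weightings of a graph give $v$ the same available neighbors, and agree on the edges from $v$ to them, then $v$ has the same next hop under both. \emph{Path cardinal invariance} concerns a node $v$ on the only cycle of a network. It says that adding the same amount to one edge on each of $v$'s two alternatives does not change its route.

\section{Reduction to Triangles}

\begin{theorem}\label{thm:tri}
Let $n\ge4$ and let $f$ be robust, scale invariant and monotone (axioms 1, 2, 4). There are functions $F_{ab}:(0,\infty)^2\to(0,\infty)$, for distinct $a,b\ne d$, which are determined by $f$ on triangle networks and have the following property.

Let the \emph{value} $\tau$ of a one-edge path to $d$ be its weight. Let the value of an edge $ab$ of weight $x$, followed by a path $Q$ from $b$ to $d$, be $F_{ab}(x,\tau(Q))$. Then on every graph, for almost all weights, each route has least value among the paths from its origin to $d$. If all the $F_{ab}$ are continuous, this holds for all weights.
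\end{theorem}

The idea is to measure a path by the weight at which a direct link to $d$ starts to lose to it. Throughout this section $f$ satisfies the hypotheses of the theorem.

We first show that $f$ makes sense on graphs that omit some nodes. A \emph{subnetwork} is a connected weighted graph $H$ on a subset of $V$ containing $d$. A \emph{completion} of $H$ is a network obtained by attaching the missing nodes one at a time, each by a single edge. In a completion, the routes of the nodes of $H$ stay inside $H$.

\begin{lemma}\label{lem:sub}
The routes of the nodes of $H$ are the same in all completions; we call them the routes in $H$. If a subnetwork $H'\subseteq H$ contains the route of $v$ in $H$, then this is also the route of $v$ in $H'$.
\end{lemma}

\begin{proof}
Let $G,G'$ be networks that differ only in the edge attaching a leaf $z\ne d$, which is $zu$ in $G$ and $zu'$ in $G'$, with arbitrary weights. Choose a node $w\notin\{z,u,u'\}$. By monotonicity we can give $zw$ a weight so large that it is omitted in both $G+zw$ and $G'+zw$. By robustness $f(G+zw)=f(G)$, and in this tree only $z$ uses $zu$. Hence all nodes other than $z$ have the same routes in $G$ and in $G+zw-zu$. The latter network equals $G'+zw-zu'$, so these nodes have the same routes in $G$ and $G'$.

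Now take any completion and go through the added nodes in reverse order, reattaching each to $d$ with weight $1$. Each is a leaf when its turn comes. We reach one fixed completion without changing any route in $H$.

For the second claim, a completion $G$ of $H$ contains a completion $G'$ of $H'$. Delete the edges outside $G'$ one by one and apply robustness.
\end{proof}

By taking completions, we may apply the axioms to subnetworks. Let $P$ be a weighted path from $v$ to $d$ with at least two edges. Define $A(P)$ as the set of $t>0$ such that $v$ is direct in the cycle formed by $P$ and an edge $vd$ of weight $t$. Monotonicity makes $A(P)$ bounded, and scale invariance gives $A(\lambda P)=\lambda A(P)$. We write $A_{ab}(x,y)$ when $P$ is the path $a,b,d$ with $W(ab)=x$ and $W(bd)=y$.

\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item[(i)] Let $H$ be a subnetwork containing $v\neq d$ but not the edge $vd$. If $R$ is the route of $v$ and $Q$ is any path from $v$ to $d$ in $H$, then $A(R)\subseteq A(Q)$.
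\item[(ii)] Let the path $P$ consist of an edge $ab$ of weight $x$ followed by a path $Q$ from $b$ to $d$ with at least two edges. If $y\in A(Q)$, then $A_{ab}(x,y)\subseteq A(P)$. If $y\notin A(Q)$, then $A(P)\subseteq A_{ab}(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Add to $H$ the edge $vd$ with weight $t\in A(R)$. If $v$ were not direct, its route would lie in $H$, and so would equal $R$ by Lemma~\ref{lem:sub}. Then $v$ would also take $R$ in $R+vd$, contrary to $t\in A(R)$. So $v$ is direct, and it stays direct in $Q+vd$.

(ii) Add to $P$ the edge $bd$ with weight $y$. The node $a$ is a leaf. After reaching $b$, its route continues along $bd$ if $y\in A(Q)$, and along $Q$ otherwise. Apply (i) with $v=a$.
\end{proof}

Define the \emph{thresholds} $F_{ab}(x,y)=\sup A_{ab}(x,y)$, with $\sup\emptyset=0$.

\begin{lemma}\label{lem:thr}
For distinct $a,b\ne d$:
\begin{enumerate}
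\item[(i)] $F_{ab}(x,y)\to\infty$ when either argument tends to $\infty$ and the other is fixed.
\item[(ii)] $(0,F_{ab}(x,y))\subseteq A_{ab}(x,y)\subseteq(0,F_{ab}(x,y)]$.
\item[(iii)] $F_{ab}$ is finite, positive, nondecreasing in $y$, and homogeneous: $F_{ab}(\lambda x,\lambda y)=\lambda F_{ab}(x,y)$.
\item[(iv)] If $t>F_{ab}(x,y)$, then $F_{ba}(x,t)\ge y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the triangle $a,b,d$, fix $W(ad)=t$ and one of $x,y$. When the other is large, its edge is omitted, so $a$ is direct and $t\in A_{ab}(x,y)$.

(ii) We may assume that $A=A_{ab}(x,y)$ is nonempty. Choose $m\notin\{a,b,d\}$. By (i) and scaling, some set $B=A_{am}(x',y')$ has the same supremum as $A$. For every $\lambda>0$, Lemma~\ref{lem:probe}(i), applied to the cycle $a,b,d,m$, shows that one of $A$ and $\lambda B$ contains the other. Comparing suprema gives $\lambda B\subseteq A$ for $\lambda<1$, and $A\subseteq\lambda B$ for $\lambda>1$. Hence for $0<\mu<1$,
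\[
\mu A\subseteq\mu\cdot\mu^{-1/2}B=\mu^{1/2}B\subseteq A .
\]
So $A$ is closed downwards.

(iii) Finiteness and homogeneity follow from the corresponding properties of $A(P)$. Let $y<y'$. By (i), (ii) and scaling, the path $Q=b,m,d$ can be weighted so that $y\in A(Q)$ and $y'\notin A(Q)$. Lemma~\ref{lem:probe}(ii) then gives $A_{ab}(x,y)\subseteq A_{ab}(x,y')$. Finally, for large $\lambda$ we have $\lambda F_{ab}(x,y)=F_{ab}(\lambda x,\lambda y)\ge F_{ab}(\lambda x,y)>0$ by (i).

(iv) When $W(ad)=t$, the node $a$ routes through $b$. So $b$ is direct, that is, $y\in A_{ba}(x,t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
Call a weighted path \emph{regular} if, at each step of the recursion defining its value, $F_{ab}(x,\cdot)$ is continuous at $\tau(Q)$. We have $F_{ab}(x,y)=xF_{ab}(1,y/x)$ with $F_{ab}(1,\cdot)$ monotone. Thus values are Borel functions of the weights, and for a given $Q$ continuity fails for only countably many $x$. By Fubini's theorem, for almost all weights all paths are regular. If the thresholds are continuous, all paths are always regular.

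We claim that each regular path $P$ with at least two edges satisfies
\[
(0,\tau(P))\subseteq A(P)\subseteq(0,\tau(P)].
\]
For two edges this is Lemma~\ref{lem:thr}(ii). Otherwise, split $P$ as in Lemma~\ref{lem:probe}(ii). By induction, $A_{ab}(x,y)\subseteq A(P)\subseteq A_{ab}(x,y')$ whenever $y<\tau(Q)<y'$. Letting $y,y'\to\tau(Q)$ proves the claim.

Suppose all paths are regular. Let $R$ be the route of $v$, and let $Q$ be another path from $v$ to $d$. By Lemma~\ref{lem:sub}, $R$ is also the route of $v$ in $R\cup Q$. If $R$ has one edge, then $\tau(R)\in A(Q)$. If $Q$ has one edge, then $\tau(Q)\notin A(R)$. Otherwise $A(R)\subseteq A(Q)$ by Lemma~\ref{lem:probe}(i). In each case the claim gives $\tau(R)\le\tau(Q)$.
\end{proof}

\section{$\ell_p$ Routing}

\begin{theorem}[Main theorem]\label{thm:main}
Let $n\ge4$ and let $f$ be robust, scale invariant and monotone (axioms 1, 2, 4). Then $f$ satisfies sunk cost (axiom 5) if and only if it is an $\ell_p$ routing for some $p\in(0,\infty]$ and some tolls $c$.

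The exponent is unique, and the tolls are unique up to a common factor. Every pair $(p,c)$ arises from a function that satisfies axioms 1, 2, 4 and exact sunk cost.
\end{theorem}

For the last assertion we use the following standard construction (compare \cite{Sob05,LR}). Walks are understood to stop when they first reach $d$.

\begin{lemma}\label{lem:build}
Give each weighted walk to $d$ a score in a linearly ordered set. Suppose that prepending an arc never lowers the score, and that prepending the same arc to two walks preserves both strict inequality and equality of their scores. Rank the walks from each node by score, then by number of edges, then lexicographically by node sequence. Then the best walks form a spanning tree, and the resulting routing function is robust.
\end{lemma}

\begin{proof}
Prepending an arc preserves the ranking. Removing a closed initial segment improves a walk, and hence so does removing any closed segment. Each node therefore has a best walk, which is a path, and the final segments of a best walk are best walks. So these paths form a tree. A best path remains best when an edge outside it is deleted.
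\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume that $f$ satisfies sunk cost. Let $a,b,m$ be any three distinct nodes other than $d$, and consider the subnetwork with the four edges
\[
W(ab)=x,\qquad W(bm)=y,\qquad W(am)=t,\qquad W(md)=z .
\]
Call $(x,y,t)$ \emph{short} if the route of $a$ is $a,m,d$ for all $z$, and \emph{long} if it is $a,b,m,d$ for all $z$. Call it \emph{good} in either case. By sunk cost, almost every triple is good.

\medskip\noindent\textbf{Step 1: the thresholds are nondecreasing in both arguments, and continuous.}
By Fubini's theorem, almost every triple $(x,y,t)$ is good and has the property that $(x,y,t')$ is good for almost every $t'$. So for some $y,t$ this is true for almost every $x$. Take such an $x$ large enough that $ab$ is omitted when $z=1$. Then $(x,y,t)$ is short.

Keep these $x,y$, and let $B$ be the set of all $t$ for which $(x,y,t)$ is short. It is nonempty, and it is bounded by monotonicity. For almost every $t'>\sup B$ the triple $(x,y,t')$ is long. For such $t'$, for $t\in B$ and for every $z$, Lemma~\ref{lem:probe}(i) gives
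\[
A_{am}(t,z)\subseteq A(P)\subseteq A_{am}(t',z),
\]
where $P$ is the path $a,b,m,d$ with weights $x,y,z$. By homogeneity, $t'/t$ belongs to
\[
\Gamma=\{r>0:\ F_{am}(1,z)\le F_{am}(r,z)\text{ for all }z\}.
\]
Letting $t$ approach $\sup B$ along a sequence, we see that $\Gamma$ contains almost every $r>1$. Homogeneity also makes $\Gamma$ closed under products. Given any $r>1$, almost every $s\in(1,r)$ has both $s\in\Gamma$ and $r/s\in\Gamma$, so $r\in\Gamma$.

Thus $F_{am}$ is nondecreasing in its first argument as well as its second. By homogeneity, multiplying the arguments by factors in $[1/\lambda,\lambda]$ multiplies $F_{am}$ by a factor in $[1/\lambda,\lambda]$. So $F_{am}$ is continuous. Since $a,m$ were arbitrary, Theorem~\ref{thm:tri} now applies to all weights.

\medskip\noindent\textbf{Step 2: two consecutive edges act like one.}
We show that for all $x,y>0$ there is a number $K(x,y)>0$ with
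\begin{equation}\label{eq:K}
F_{am}(K(x,y),z)=F_{ab}(x,F_{bm}(y,z))\qquad\text{for all }z>0 .
\end{equation}
Put $\Delta_t(z)=F_{am}(t,z)-F_{ab}(x,F_{bm}(y,z))$. By Theorem~\ref{thm:tri}, $\Delta_t\le0$ everywhere for a short triple, and $\Delta_t\ge0$ everywhere for a long one. Good triples are dense, so by continuity there is no triple for which $\Delta_t$ takes both signs.

Fix $x,y$. The closed sets $\{t:\Delta_t\ge0\text{ everywhere}\}$ and $\{t:\Delta_t\le0\text{ everywhere}\}$ therefore cover $(0,\infty)$. The first is nonempty because $\Delta_t(1)>0$ for large $t$. The second is nonempty because, for large $\lambda$,
\[
\lambda\Delta_{1/\lambda}(1/\lambda)=F_{am}(1,1)-F_{ab}(\lambda x,F_{bm}(\lambda y,1))\le F_{am}(1,1)-F_{ab}(\lambda x,F_{bm}(y,1))<0 .
\]
As $(0,\infty)$ is connected, the two sets meet. Let $K(x,y)$ be a common point.

\medskip\noindent\textbf{Step 3: finding the tolls.}
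Let $\alpha_{ab}=\lim_{y\to0}F_{ab}(1,y)$ and $\beta_{ab}=\lim_{x\to0}F_{ab}(x,1)$. Being monotone and homogeneous, $F_{ab}$ extends continuously to $[0,\infty)^2$, with $F_{ab}(x,0)=\alpha_{ab}x$ and $F_{ab}(0,y)=\beta_{ab}y$. We show that all these constants are positive.

Fix $t>F_{ab}(1,1)$. Lemma~\ref{lem:thr}(iv) gives $F_{ba}(x,t)\ge1$ for all $x\le1$. Hence $\beta_{ba}\ge1/t>0$.

Suppose that $\alpha_{bm}=0$. Letting $z\to0$ in \eqref{eq:K} gives $\alpha_{am}K(1,y)=\alpha_{ab}$ for all $y$. Taking $z=1$ in \eqref{eq:K} and using Lemma~\ref{lem:thr}(i) shows that $K(1,y)\to\infty$ as $y\to\infty$. So $\alpha_{am}=0$ too. Put $\kappa=\max(1,K(1,1))$ and $h=F_{bm}(1,z)$. By \eqref{eq:K},
\[
\kappa F_{am}(1,z)\ge F_{am}(K(1,1),z)=F_{ab}(1,h)=h\,F_{ab}(1/h,1).
\]
As $z\to0$ we have $h\to0$, and so $F_{am}(1,z)/F_{bm}(1,z)\to\infty$. Since $\alpha_{am}=0$, the same argument applies with $a$ and $b$ exchanged, and the reciprocal ratio also tends to $\infty$. This is impossible, so every $\alpha$ is positive.

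Next, take $x=y=1$ and $z=1/\varepsilon$ in \eqref{eq:K}, multiply by $\varepsilon$, and let $\varepsilon\to0$. This gives $\beta_{am}=\beta_{ab}\beta_{bm}$. Together with $\beta_{bm}=\beta_{ba}\beta_{am}$, it yields $\beta_{ab}\beta_{ba}=1$. Fix a node $o\ne d$, and put $\pi_o=1$ and $\pi_a=\beta_{oa}$ for $a\ne o,d$. Then $\beta_{ab}=\pi_b/\pi_a$ for all $a,b$. Define
\[
c(a,d)=\pi_a,\qquad c(a,b)=\pi_a\alpha_{ab}.
\]

\medskip\noindent\textbf{Step 4: finding the exponent.}
Rescale the thresholds by setting $N_{ab}(X,Y)=\pi_aF_{ab}(X/c(a,b),\,Y/\pi_b)$. Then $N_{ab}(X,0)=X$ and $N_{ab}(0,Y)=Y$. With $X=c(a,b)x$, $Y=c(b,m)y$ and $Z=\pi_mz$, equation \eqref{eq:K} becomes
\[
N_{am}\big(c(a,m)K(x,y),Z\big)=N_{ab}(X,N_{bm}(Y,Z)).
\]
Letting $Z\to0$ shows that $c(a,m)K(x,y)=N_{ab}(X,Y)$. Therefore
\[
N_{am}(N_{ab}(X,Y),Z)=N_{ab}(X,N_{bm}(Y,Z)).
\]
Letting $Y\to0$ gives $N_{am}=N_{ab}$, and letting $X\to0$ gives $N_{am}=N_{bm}$. There are at least three nodes besides $d$, so any ordered pair of them can be turned into any other by changing one entry at a time. Hence all the $N_{ab}$ are one operation $\oplus$. It is associative, continuous, nondecreasing and homogeneous, with neutral element $0$.

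We finish with Bohnenblust's argument \cite{Boh40}, which does not need commutativity. Let $s_k=1\oplus\dots\oplus1$, with $k$ terms. The sequence is nondecreasing, $s_{j+k}=s_j\oplus s_k$, and $s_{jk}=s_js_k$.

If $s_2=1$, put $M=\max(X,Y)$. Then $M\le X\oplus Y\le M\oplus M=M$, so $\oplus$ is the maximum, and we set $p=\infty$.

Otherwise write $s_2=2^{1/p}$ with $0<p<\infty$. Whenever $2^j\le k^i<2^{j+1}$, we have $2^{j/p}\le s_k^i\le2^{(j+1)/p}$. Taking $i$-th roots and letting $i\to\infty$ gives $s_k=k^{1/p}$. Thus $j^{1/p}\oplus k^{1/p}=(j+k)^{1/p}$ for positive integers $j,k$. By homogeneity and continuity, $X\oplus Y=(X^p+Y^p)^{1/p}$.

In both cases, induction on the number of edges gives $\pi_v\tau(P)=\|P\|_p$ for every path $P$ from $v$ to $d$. By Theorem~\ref{thm:tri}, every route minimizes $\|P\|_p$.

\medskip\noindent\textbf{Step 5: Prim's algorithm.}
Let $p=\infty$. Enlarge the exceptional sets of the sunk cost axiom by the cycle weightings in which two arcs on different edges have equal cost. The sets remain null. Let $G$ have no exceptional cycle, and put $T=f(G)$.

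Suppose a run of Prim's algorithm selects an edge outside $T$, and let $(u,s)$ be the first arc for which this happens. The current set $S$ spans a subtree of $T$, so it contains the route of $s$. Let $w\in S$ be the node at which the routes of $u$ and $s$ merge. Let $P$ be the route of $u$ up to $w$, and let $Q$ be the arc $(u,s)$ followed by the route of $s$ up to $w$.

The only cycle of the network $T+us$ is $P\cup Q$, and $f(T+us)=T$ by robustness. By sunk cost we can make all its bridges arbitrarily light without changing the tree. Step 4 then gives $\|P\|_\infty\le\|Q\|_\infty$, and the inequality is strict because the cycle is not exceptional.

Let $q$ be the costliest arc of $Q$. The algorithm selected $q$, either now or earlier, at a time when $w$ was in its tree and $u$ was not. At that time some arc of $P$ led into the tree from outside, and that arc is cheaper than $q$. This is a contradiction. So every run outputs $T$, and $f$ is an $\ell_\infty$ routing.

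\medskip\noindent\textbf{The converse.}
Let $f$ be an $\ell_p$ routing. Consider a network with one cycle, and let $w$ be the node of the cycle nearest to $d$. The tree is determined by the way each other node of the cycle travels to $w$. If $p<\infty$, then outside a null set of cycle weights its two ways have different $\ell_p$ lengths, and it takes the shorter one whatever the bridges weigh. If $p=\infty$, then generically Prim's algorithm selects the same cycle arcs as it would on the cycle alone, starting from $w$. In both cases sunk cost holds.

\medskip\noindent\textbf{Uniqueness.}
If routes minimize $\|P\|_p$, the thresholds on triangle networks are
\begin{equation}\label{eq:F}
F_{ab}(x,y)=\frac{\big\|\big(c(a,b)x,\ c(b,d)y\big)\big\|_p}{c(a,d)} .
\end{equation}
Letting $y\to0$ or $x\to0$ recovers $c(a,b)/c(a,d)$ and $c(b,d)/c(a,d)$, and hence $c$ up to a common factor. Making the two coordinates equal then recovers $2^{1/p}$.

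\medskip\noindent\textbf{Existence.}
Given $(p,c)$, apply Lemma~\ref{lem:build}. For $p<\infty$, score a walk by the sum of the $p$-th powers of its arc costs. For $p=\infty$, score it by the multiset of its arc costs. Two multisets are compared at the largest number whose multiplicities differ, and the one with fewer copies is smaller. In both cases the best paths minimize $\|P\|_p$, and the axioms hold:
\begin{description}
\item[Robustness (axiom 1)] This is part of Lemma~\ref{lem:build}.
\item[Scale invariance (axiom 2)] Scaling preserves every comparison of scores.
\item[Monotonicity (axiom 4)] If $e$ is not a bridge, each node has a path avoiding $e$. For large $W(e)$, that path beats all paths through $e$.
\item[Exact sunk cost (axiom 5)] With only one cycle, the competing paths from a node contain the same bridges, which cancel in the comparison. The tie-breaking does not use weights.
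\end{description}
By Steps 1--5 this function belongs to our family, and by \eqref{eq:F} its parameters are $(p,c)$.
\end{proof}

Inverse monotone functions are covered as well. The map $f\mapsto f^*$, where $f^*(V,E,W)=f(V,E,1/W)$, exchanges the two forms of monotonicity and preserves axioms 1, 2 and 5. So Theorem~\ref{thm:main} holds for them with arc costs $c(u,v)/W(uv)$.

\section{Minimal Spanning Tree}

\begin{theorem}\label{thm:mst}
Let $n\ge4$ and let $f$ be robust, scale invariant, shift invariant and monotone (axioms 1--4). Then $f(G)$ is generically an MST if and only if $f$ satisfies sunk cost. If sunk cost holds exactly, $f(G)$ is the MST whenever the weights are distinct.
\end{theorem}

\begin{proof}
If $f(G)$ is generically an MST, then in a network with one cycle it generically omits the heaviest edge of the cycle. So sunk cost holds.

Conversely, assume sunk cost, so that \eqref{eq:F} holds. Shift invariance and Lemma~\ref{lem:thr} give
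\begin{equation}\label{eq:shift}
F_{ab}(x+s,y+s)=F_{ab}(x,y)+s\qquad(s>0).
\end{equation}
With homogeneity this yields $F_{ab}(1,1)=1$. Therefore $c(a,d)=\|(c(a,b),c(b,d))\|_p\ge c(b,d)$, with strict inequality if $p<\infty$. Exchanging $a$ and $b$ shows that $p=\infty$ and $c(a,d)=c(b,d)$. Where $x/y$ is large, $F_{ab}(x,y)=x\,c(a,b)/c(a,d)$, so \eqref{eq:shift} with small $s$ forces $c(a,b)=c(a,d)$.

All tolls are thus equal, and Prim's algorithm returns an MST. Under exact sunk cost, the only exceptions in Step 5 are cycles with two equal weights.
\end{proof}

Let $M(G)$ be the tree returned by Kruskal's algorithm, with ties broken by a fixed order on pairs of nodes. This function satisfies all five axioms. It depends only on the order of the weights, and it omits the last edge of every cycle in that order. It is robust because deleting an edge leaves all other tree edges in the tree.

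Some exception for ties is unavoidable in Theorem~\ref{thm:mst}. The multiset rule above, with equal tolls, also satisfies all five axioms, yet it keeps both heavy edges of a triangle with $W(ad)=W(bd)=2$ and $W(ab)=1$.

Theorem 1 of \cite{LTZ} asserts that axioms 1--4 and first hop always yield an MST. This fails, for a reason unrelated to ties.

\begin{proposition}\label{prop:counter}
For every $n\ge4$ there is a routing function that satisfies axioms 1--4 and first hop, and does not return an MST on a nonempty open set of weightings of some graph.
\end{proposition}

\begin{proof}
Call $G$ \emph{special} if $M(G)$ is a Hamiltonian path that starts at $d$ and ends with nodes $k,m,a,b$ in this order (so $k=d$ when $n=4$), the edge $bm$ is present, and
\[
W(ab)<W(am)<W(bm)<W(km).
\]
Put $g(G)=M(G)-am+bm$ if $G$ is special, and say that $a$ and $b$ are \emph{moved} in $G$. Otherwise put $g(G)=M(G)$. On special networks $g(G)$ is strictly heavier than $M(G)$, and on the graph consisting of the path and $bm$ the special weightings form a nonempty open set.

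In a special network, any edge leaving $\{a,b\}$ other than $am$ and $bm$ closes a cycle with $M(G)$ that contains $km$. Its weight is therefore at least $W(km)>W(bm)$. We now check the axioms.

\begin{description}
\item[Scale and shift invariance] Only the order of the weights is used.

\item[Monotonicity] A non-bridge that is heavier than all other edges is not in $M(G)$, and cannot be the edge $bm$ of a special network.

\item[First hop] In $M(G)$, each node uses its earliest edge, in Kruskal's order, to an available neighbor. The same is true in $g(G)$ for special $G$. The node $a$ uses its lightest edge. The node $b$ uses its lightest edge other than $ab$, and $a$ is not available to it. All other nodes keep their next hops and their available neighbors. This property implies first hop.

\item[Robustness] Let $e$ be a non-bridge that is not on the route of $v$ in $g(G)$.

Suppose first that $v$ is moved in $G$. If $e\notin\{am,ab\}$, then $e\notin M(G)+bm$, so $G-e$ is special with the same tree. If $e=am$, then $M(G-e)=g(G)$, and $G-e$ is not special because $am$ is missing. If $e=ab$, then $v=b$ and $M(G-e)=M(G)-ab+bm$. This tree branches at $m$, so $G-e$ is not special. In each case $v$ keeps its route.

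Now suppose that $v$ is not moved in $G$. Its route is then its route in $M(G)$, which is also its route in $M(G-e)$. It suffices to show that $v$ is not moved in $G-e$. Assume it is, and let $M(G-e)$ end with $k,m,a,b$. Then $M(G)$ contains the part of this path from $d$ to $a$, so $b$ is a leaf of $M(G)$. If $b$ were attached to a node other than $a$, the edge $ab$ would close a cycle with $M(G)$ containing the heavier edge $am$, which is impossible. Hence $M(G)=M(G-e)$. But then $G$ is special and $v$ is moved in $G$, a contradiction.\qedhere
\end{description}
\end{proof}

The smallest instance has weights $1,2,3,4$ on $ab,am,bm,md$. The induction step in \cite{LTZ} needs the edge that a node uses in place of a missing MST edge to be the heavier of the two. Here $a$ uses $ab$ in place of $am$. Like the axioms of \cite{LTZ}, the example involves no comparison between different node sets. We make no claim about variants that add such comparisons.

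\section{Shortest Path}

The next theorem strengthens \cite[Theorem 2]{LTZ}. It does not assume sunk cost.

\begin{theorem}\label{thm:sp}
Let $n\ge4$ and let $f$ be robust, scale invariant and monotone (axioms 1, 2, 4). If $f$ is path cardinal invariant on triangle networks, then $f(G)$ is a shortest path tree for every network $G$.
\end{theorem}

\begin{proof}
In the triangle $a,b,d$, adding $s>0$ to $ad$ and to one of $ab,bd$ does not change the route of $a$. By Lemma~\ref{lem:thr},
\[
F_{ab}(x+s,y)=F_{ab}(x,y)+s=F_{ab}(x,y+s).
\]
So $F_{ab}(x,y)-x-y$ is constant, and by homogeneity it is zero. The thresholds are continuous, and $\tau$ is the total weight of a path. Theorem~\ref{thm:tri} completes the proof.
\end{proof}

The function of Lemma~\ref{lem:build}, with total weight as the score, satisfies these hypotheses.

\section{Weakest Link}

Theorem 3 of \cite{LTZ} uses five axioms. For positive weights, four of them suffice.

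\begin{theorem}\label{thm:wl}
Let $n\ge4$ and let $f$ be robust, scale invariant, shift invariant and inverse monotone (axioms 1--4). Then $f(G)$ is a weakest link tree for every network $G$. If $f$ also satisfies sunk cost, then $f(G)$ is generically a maximal spanning tree.
\end{theorem}

\begin{proof}
Let $F^*_{ab}$ be the thresholds of the monotone function $f^*$, and put $L(x,y)=1/F^*_{ab}(1/x,1/y)$. Under $f$, the node $a$ of the triangle $a,b,d$ is direct if $W(ad)>L(x,y)$, and is not direct if $W(ad)<L(x,y)$. By Lemma~\ref{lem:thr}, $L$ is positive and homogeneous, and it tends to $0$ when one argument tends to $0$ and the other is fixed. Shift invariance gives $L(x+s,y+s)=L(x,y)+s$, and hence $L(x,x)=x$.

Let $0<\varepsilon<x<y$ and put $h=y-x+\varepsilon$. Then
\[
L(x,y)=x-\varepsilon+L(\varepsilon,h)=x-\varepsilon+h\,L(\varepsilon/h,1).
\]
Letting $\varepsilon\to0$ gives $L(x,y)=x$. In the same way, $L(x,y)=y$ when $y<x$. So $L$ is the minimum, and every $F^*_{ab}$ is the maximum.

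By Theorem~\ref{thm:tri}, the routes of $f^*$ always minimize the largest weight. Hence those of $f$ always maximize the smallest weight. If sunk cost holds, Theorem~\ref{thm:main} and \eqref{eq:F} show that $f^*$ is an $\ell_\infty$ routing with equal tolls, which gives the last claim.
\end{proof}

Kruskal's algorithm run from the heaviest edge to the lightest satisfies these hypotheses. The proof uses that weights are positive and that a link is abandoned as its weight approaches $0$, as is natural for bandwidths. We do not claim the result for arbitrary real weights. The example offered in \cite{LTZ} for the necessity of path ordinal invariance is the MST, which is not inverse monotone.

\section{Tightness of Axioms}

\begin{theorem}
For every $n\ge4$ and each of axioms 1, 2, 4 and 5, some routing function satisfies the other three and is not an $\ell_p$ routing for any $p$ and tolls. For $n=3$, some routing function satisfies all four and is not such a routing.
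\end{theorem}

\begin{proof}
On triangle networks, every $\ell_p$ routing has thresholds of the form \eqref{eq:F}. Each item below names the hypothesis being dropped.
\begin{description}
\item[Robustness] Use the shortest path function of Lemma~\ref{lem:build} on complete graphs, and $M(G)$ on all other graphs. The other three axioms concern one graph at a time, so they hold. The thresholds would force $p=\infty$ and equal tolls. However, on a complete graph with weights near $3$ at $d$ and near $2$ elsewhere, the output is a star, which is not an MST.

\item[Scale invariance] Apply Lemma~\ref{lem:build} with the score $\sum_e(1+W(e))$. Monotonicity and sunk cost hold as in the proof of Theorem~\ref{thm:main}. The threshold $x+y+1$ is not homogeneous.

\item[Monotonicity] Run Kruskal's algorithm on a fixed order of the pairs of nodes, ignoring the weights. Then no route in a triangle depends on the weights.

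\item[Sunk cost] Apply Lemma~\ref{lem:build}, scoring a walk with successive weights $w_1,w_2,w_3,\dots$ by $w_1+2w_2+4w_3+\cdots$. This function is robust, scale invariant and monotone, and all its thresholds equal $x+2y$. Formula \eqref{eq:F} would require both $c(b,d)=2c(a,d)$ and $c(a,d)=2c(b,d)$.

\item[Four nodes] On three nodes a network with a cycle has no bridges. So the preceding function satisfies sunk cost as well.\qedhere
\end{description}
\end{proof}

\section{Discussion}

On four or more nodes with positive weights, a designer who accepts robustness, scale invariance, monotonicity and sunk cost has two things left to choose, apart from behavior on a null set. The tolls express standing preferences between links. The exponent says how one bad link is traded against several mediocre ones. Shortest paths and minimal spanning trees are two points on this scale, and shift invariance selects the second.

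Several questions remain. We treated each destination separately, so the parameters may vary with the destination, and axioms relating different destinations should restrict them. Theorem~\ref{thm:tri} shows that triangles govern routing for almost all weights even without sunk cost, but we have not determined which systems of thresholds can occur. Finally, it would be interesting to know whether a similar classification holds when traffic may be split between paths.

\end{document}
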